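\documentclass[10pt,a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\Pu}{\overline{P}}
\newcommand{\eps}{\varepsilon}

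\title{Minimum Distance and Error Probability of Time-Limited Faster-Than-Nyquist Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the high-SNR symbol error probability of faster-than-Nyquist (FTN) signaling in white Gaussian noise. Independent equiprobable symbols from a finite zero-mean constellation are carried by shifts of one pulse, on a fixed number of subcarriers. We assume that the pulses have a bounded Gramian and that the minimum distance $d$ is positive. No rate of decay is required of the interference, and the spectrum may vanish on whole intervals. Letting first the packet length grow and then the noise level $\sigma$ tend to zero, we prove that the optimal error probability is $(\cK+o(1))Q(d/2\sigma)$, where the error coefficient $\cK$ is always finite. This is attained by a receiver that observes only the nominal time slot.

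For binary $\sinc$ signaling, the classical union bounds diverge and the signals need not be localized in time. Our result shows that the Mazo limit is nevertheless the threshold for sending more bits per second at the same energy per bit. Up to that limit, the bit error rate of long packets is within an absolute constant factor of that of Nyquist signaling at every SNR. Beyond it, every detector has a worse error exponent.
\end{abstract}

\section{Introduction}

\subsection{Background and previous work}

In 1975, Mazo \cite{mazo} studied binary $\sinc$ pulses whose spacing is a fraction $\rho$ of the Nyquist interval. The minimum distance keeps its Nyquist value down to $\rho\approx0.802$ \cite{mazolandau,hajela}. Similar limits have been computed for root-raised-cosine pulses \cite{liveris} and for packing in both time and frequency \cite{rusek}. These results are commonly read as saying that more data can be sent at no cost in reliability; see the recent survey \cite{survey}.

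Gattami, Ringh and Karlsson \cite{grk} objected to this reading. They showed that an FTN signal, even a binary one, can have much of its energy outside the time slot assigned to it. They concluded that Mazo's results do not establish a gain in data per unit time at equal error probability. This leaves open whether such a gain exists.

A second difficulty remains even if the receiver observes the whole time axis. The minimum distance always gives a lower bound on the error probability \cite{forneylower}, but an upper bound has to account for all error sequences together. For finite inter-symbol interference, such a bound was given by Forney \cite{forney}, and its convergence at high SNR was proved by Foschini \cite{foschini}. Wyner \cite{wyner75} extended it to a class of pulses with unbounded interference, and Verd\'u \cite{verdu} reduced the union bound to indecomposable error sequences. These are the closest earlier results. To our knowledge, none of them covers Mazo's own model, in which the correlations decay like $1/k$ and the folded spectrum vanishes on an interval. In that model, two errors $k$ symbols apart form, for infinitely many $k$ and suitable signs, an indecomposable sequence with less than twice the energy of a single error. The union bound is therefore infinite at every SNR.

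\subsection{Contribution}

We prove Forney's asymptotic formula, with its exact coefficient, for every system of time and frequency shifts that has a bounded Gramian and a positive minimum distance (Theorem~\ref{thm:main}). The symbols are independent and equiprobable, the constellation is finite with zero mean, and the number of subcarriers is fixed. The result concerns long packets and needs no guard interval. Its two hypotheses hold for $\sinc$ and root-raised-cosine pulses at all time and frequency spacings.

This answers the question left by \cite{grk}. For binary $\sinc$ signaling at equal energy per bit, the gain up to the Mazo limit is a gain in bits per second. At every rational $\rho$ in that range, the ratio of the long-packet FTN bit error rate to the Nyquist one tends to one at high SNR (Corollary~\ref{cor:mazo}). We also confirm that the objection in \cite{grk} was logically sound. There are pulse systems without shift structure that have full minimum distance and a uniformly bounded Gramian, but whose long-packet bit error rate exceeds $3\%$ at every SNR.

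The proof has two main steps. The first counts error patterns of low energy, by superposing many shifted copies and describing their sum through decision feedback. The second shows that error clusters which interact strongly with distant errors can occur only in a few places, and that these places have a short description.

\section{Preliminaries and Signal Model}

Logarithms are natural, and $Q$ is the standard Gaussian tail function. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of both square integrable functions and square summable sequences. The Fourier transform is $\hat h(f)=\int h(t)e^{-2\pi ift}dt$.

\begin{definition}[Pulse system]
Fix a pulse $h$ with $\|h\|=1$, a symbol time $\tau>0$, and a number $J\ge1$ of subcarriers. If $J=1$, put $\varphi=0$ and $\I=\Z\times\{1\}$. If $J>1$, fix a spacing $\varphi>0$ and put $\I=\Z^2$. For a \emph{site} $p=(k,l)\in\I$ and a finitely supported sequence $u$ on $\I$, let
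\[
h_p(t)=h(t-k\tau)e^{2\pi il\varphi t},\qquad Lu=\sum_p u_ph_p .
\]
The Gramian is $G_{pq}=\langle h_q,h_p\rangle$. It is \emph{bounded} if, for some $B$ and all such $u$,
\begin{equation}\label{eq:bessel}
\|Lu\|^2\le B\|u\|^2 .
\end{equation}
\end{definition}

For $J=1$, this says that the folded spectrum is bounded. In general $B\ge1$, and duality gives $\sum_p|\langle f,h_p\rangle|^2\le B\|f\|^2$. Translating all sites by the same vector amounts to applying a unitary operator and multiplying each pulse by a constant of modulus one. In particular, $|G_{pq}|$ depends only on the lag $p-q$. For $0<\vartheta\le1$, the set $U(\vartheta)$ of lags with $|G_{pq}|\ge\vartheta$ is symmetric, contains $0$, and satisfies
\begin{equation}\label{eq:U}
|U(\vartheta)|\le B/\vartheta^2 .
\end{equation}

\begin{definition}[Channel]
Let $\cA\subset\mathbb{C}$ have $M\ge2$ points, with sum zero. A packet occupies $\Lambda_n=\{1,\dots,n\}\times\{1,\dots,J\}$ and has $N=nJ$ symbols $A_p$, independent and uniform on $\cA$. The channel output is $Y=LA+Z$. Here $Z$ is independent white Gaussian noise, and $\re\langle Z,f\rangle$ has variance $\sigma^2\|f\|^2$.
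\end{definition}

\begin{definition}[Patterns and minimum distance]
Let $\cD=\cA-\cA$. A \emph{pattern} is a finitely supported sequence $e$ on $\Z\times\{1,\dots,J\}$ with values in $\cD$. Its \emph{weight} $\wt(e)$ is the size of its support, and its \emph{energy} is $\|Le\|^2$. The minimum distance is
\[
d=\inf_{e\ne0}\|Le\| .
\]
A pattern in $\Lambda_n$ is \emph{admissible} if all entries of $A+e$ lie in $\cA$.
\end{definition}

The probability of admissibility is
\begin{equation}\label{eq:alpha}
\alpha(e)=\prod_p\frac{|\cA\cap(\cA-e_p)|}{M}\le\exp\Big(-\frac{\wt(e)}{M}\Big),
\end{equation}
since no nonzero translation preserves $\cA$. We use this product to define $\alpha(e)$ for all patterns.

With several subcarriers, the energy of a pattern depends on its position in time. Put $L_xe=\sum e_{k,l}\exp(2\pi ilx)h_{k,l}$. Delaying $e$ by $z$ symbols gives a pattern of energy $\|L_{z\tau\varphi}e\|^2$. Let $\T$ be the closed subgroup of $\R/\Z$ generated by $\tau\varphi$, and let $dx$ be its uniform probability measure. The sequence $z\tau\varphi$, $z=1,2,\dots$, is equidistributed in $\T$. By continuity, $\|L_xe\|\ge d$ for all $x\in\T$ and $e\neq0$.

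\begin{definition}[Error coefficient]
We define
\begin{equation}\label{eq:K}
\cK=\frac1J\sum_{l=1}^J\int_\T\ \sum_{e:\ e_{0,l}\ne0,\ \|L_xe\|=d}\alpha(e)\,dx .
\end{equation}
\end{definition}

For one carrier, $\T=\{0\}$ and $\cK$ is Forney's coefficient: the expected number of sequences at distance $d$ from the transmitted one that differ from it in a given symbol.

The next proposition verifies our hypotheses for the usual pulses. For binary $\sinc$ signaling, positivity of $d$ is due to Mazo \cite{mazo}.

\begin{proposition}[Band-limited pulses]\label{prop:band}
Suppose that $\hat h$ is bounded and vanishes outside $[-W,W]$, and that $|\hat h|$ is bounded away from zero on some open interval $I$. If $J>1$, suppose also that $I\subset(W-\varphi,W)$. Then the Gramian is bounded and $d>0$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Except in Section~\ref{sec:sinc}, we scale symbols and noise so that the largest modulus in $\cD$ is $1$. Then $\|e\|^2\le\wt(e)$ and $d\le1$. The letter $C$ denotes positive constants that depend only on $\cA$, $B$, $J$ and $d$. We will use the following form of the standard binomial estimate. For real $y>0$, the number of multisets of at most $y$ elements from a set of size $r$ is at most
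\begin{equation}\label{eq:multi}
(3+3r/y)^y .
\end{equation}

\section{Time Localization and Error Probability}

The time slot of a packet is $\Omega_n=[0,n\tau]$. Our receiver uses nothing outside it. It computes $y_p=\int_{\Omega_n}Y\overline{h_p}\,dt$ and selects a sequence $\hat A\in\cA^{\Lambda_n}$ that maximizes
\begin{equation}\label{eq:det}
\re\langle y,\hat A\rangle-\tfrac12\|L\hat A\|^2 .
\end{equation}
With $\R$ in place of $\Omega_n$, this would be maximum-likelihood sequence detection.

Although particular symbol sequences are poorly localized \cite{grk}, random data are localized on average. Since the symbols are independent and centered,
\[
\E\int_{\R\setminus\Omega_n}|LA|^2\le\sum_{p\in\Lambda_n}\int_{\R\setminus\Omega_n}|h_p|^2=o(N).
\]
The last step holds because the term with $p=(k,l)$ tends to zero as $\min(k,n-k)\to\infty$. Write $y_p=\langle Y,h_p\rangle+\xi_p$. The dual form of \eqref{eq:bessel} gives, for fixed $\sigma$,
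\begin{equation}\label{eq:leak}
\E\|\xi\|^2\le(B+2\sigma^2)\sum_{p\in\Lambda_n}\int_{\R\setminus\Omega_n}|h_p|^2=o(N).
\end{equation}

The transmitter may be switched off outside $\Omega_n$ without changing $y$. Packets can thus be sent back to back, at exactly $J/\tau$ symbols per second. For band-limited pulses, the switching puts a vanishing fraction of the expected energy out of band. The signals are then strictly time-limited and approximately band-limited, in the spirit of \cite{wyner66}.

Let $P_n$ be the expected fraction of symbol errors of the detector \eqref{eq:det}. Let $P_n^*$ be the smallest such fraction over all detectors that observe $Y$ on the whole real line. Put
\[
\Pl(\sigma)=\liminf_{n\to\infty}P_n^*,\qquad \Pu(\sigma)=\limsup_{n\to\infty}P_n ,
\]
so that $\Pl\le\Pu$.

\begin{theorem}[Error probability of FTN]\label{thm:main}
Suppose that the Gramian is bounded and $d>0$. Then:
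\begin{enumerate}
\item[i)] $\Pu(\sigma)\le C\,Q(d/2\sigma)$ for every $\sigma>0$.
\item[ii)] $\cK$ is finite, and
\[
\lim_{\sigma\to0}\frac{\Pl(\sigma)}{Q(d/2\sigma)}=\lim_{\sigma\to0}\frac{\Pu(\sigma)}{Q(d/2\sigma)}=\cK .
\]
\item[iii)] Both $\sigma^2\log\Pl(\sigma)$ and $\sigma^2\log\Pu(\sigma)$ tend to $-d^2/8$ as $\sigma\to0$, also when $\cK=0$.
\end{enumerate}
\end{theorem}

The next two sections prove the theorem, and its hypotheses are in force throughout them. The proof uses only \eqref{eq:leak} about $\xi$, so it also covers the maximum-likelihood sequence detector.

\section{Counting Error Patterns}

\subsection{Patterns with few components}

Put $a=1/B$. The first lemma is a form of the Szeg\H{o} prediction formula; compare \cite{helson}. It provides a decision feedback filter even when the spectrum vanishes on an interval.

\begin{lemma}[Decision feedback]\label{lem:dfe}
Order the sites lexicographically. For each finite $\Lambda\subset\I$ and $0<\eps\le1$, there is a lower triangular matrix $R$ with unit diagonal such that every $u$ supported in $\Lambda$ satisfies
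\[
\|Ru\|^2\le\eps^{a}\|u\|^2+\eps^{a-1}\|Lu\|^2 .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $U$ be a finite symmetric set of lags containing $0$. Join two sites in the support of a pattern if their difference is in $U$. The restrictions of the pattern to the connected components of this graph are its \emph{$U$-components}. We say that a component meets a set if its support does.

Placing an arbitrary error among $N$ sites takes about $\log(N/w)$ nats when there are $w$ errors. The following lemma says that this price is paid only once per component, and not at all for components that meet a set known in advance.

\begin{lemma}[Counting]\label{lem:count}
Let $1\le w\le N$, $D,\kappa\ge0$, $0<\eps\le1$ and $H\subset\Lambda_n$. Let $\cE$ be the set of patterns in $\Lambda_n$ with weight at most $w$, energy at most $D$, and at most $\kappa$ $U$-components that do not meet $H$. With $v=\eps^aw+\eps^{a-1}D$,
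\[
\log|\cE|\le\kappa\log\frac Nw+Cv\log\frac{2(|U|+|H|/w)}{\eps}.
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proposition}[Patterns of low energy]\label{prop:low}
The number of patterns in $\Lambda_n$ with weight $w\ge1$ and energy at most $\frac32d^2$ is at most
\[
\frac Nw\exp\big(Cw^{1-a}\log 2w\big).
\]
For each $w$, there are only finitely many patterns of this weight and energy up to time shifts.
\end{proposition}
\begin{proof}
Take $U=U(d^2/4w^2)$. The cross terms between different $U$-components contribute at most $d^2/4$ to the energy in absolute value. A pattern with two or more components therefore has energy at least $\frac74d^2$. So the patterns in question have one component, which proves the last statement. Now apply Lemma~\ref{lem:count} with $\kappa=1$, $H=\emptyset$, $D=\frac32d^2$ and $\eps=1/w$, and use \eqref{eq:U}.
\end{proof}

By \eqref{eq:alpha}, it follows that for all $n$ and all $m\ge0$,
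\begin{equation}\label{eq:tail}
\frac1N\sum_{\substack{e\text{ in }\Lambda_n,\ \wt(e)>m\\ \|Le\|^2\le3d^2/2}}\wt(e)\alpha(e)\le\omega_m,
\end{equation}
where $\omega_m=\sum_{w>m}\exp(Cw^{1-a}\log2w-w/M)$. Since $a>0$, we have $\omega_0\le C$ and $\omega_m\to0$.

\subsection{Interaction between components}

Many weak correlations can add up to a strong one, so different components need not be nearly orthogonal. The next lemma confines the components for which this happens to one of a small number of sets.

\begin{lemma}[Splitting]\label{lem:split}
Let $s\ge2$, $U=U(s^{-27})$ and $1\le w\le N$. There is a family $\cH_w$ of subsets of $\Lambda_n$, each of size at most $Cs^{150}w$, with
\[
\log|\cH_w|\le Cs^{-3}w\log(sN/w)
\]
and the following property. Let $e$ be a pattern in $\Lambda_n$ of weight at most $w$. Let $\cC$ be a set of its $U$-components, each of weight at most $s^2$. Then there are $H\in\cH_w$ and $\cG\subset\cC$, with sum $g=\sum_{c\in\cG}c$, such that:
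\begin{enumerate}
\item[i)] every component in $\cC\setminus\cG$ meets $H$;
\item[ii)] $|\langle Lc,L(e-c)\rangle|\le2s^{-6}\wt(c)$ for all $c\in\cG$;
\item[iii)] $|\langle Lg,L(e-g)\rangle|\le2Bs^{-3}w$;
\item[iv)] $\sum_{c\in\cG}\|Lc\|^2\le\|Le\|^2+4Bs^{-3}w$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Error Probability at High SNR}

We now prove Theorem~\ref{thm:main}.

\subsection{The upper bound}

Put $s=1/(8\sigma^2)$ and $\theta=s^{-1}\exp(-sd^2)$. Until the last step, $s$ is fixed and larger than a suitable constant $C$, while $n\to\infty$. Define
\begin{align*}
\Gamma(e)&=\re\langle Z,Le\rangle-\tfrac12\|Le\|^2,\\
\Gamma'(e)&=\Gamma(e)+\re\langle\xi,e\rangle .
\end{align*}
The Chernoff bound with parameter $4s$ gives
\begin{equation}\label{eq:chernoff}
\Pr\{\Gamma(e)\ge-r\}\le\exp\big(4sr-s\|Le\|^2\big).
\end{equation}
The error pattern $\hat e=\hat A-A$ maximizes $\Gamma'$ among admissible patterns. As in \cite{verdu}, we compare it with its own parts. If $u$ is the restriction of $\hat e$ to any set of sites, then both $u$ and $\hat e-u$ are admissible. The inequality $\Gamma'(\hat e)\ge\Gamma'(\hat e-u)$ reads
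\begin{equation}\label{eq:opt}
\Gamma'(u)\ge\re\langle Lu,L(\hat e-u)\rangle .
\end{equation}

Components are taken with respect to $U(s^{-27})$. Call a component \emph{light} if its weight is at most $s^2$ and its energy is at most $\frac32d^2$. For each nonzero pattern $e$ in $\Lambda_n$, apply Lemma~\ref{lem:split} with $w=\wt(e)$ to the set of its light components, and fix one outcome $\cG$, $g$, $H_1$. We call $e'=e-g$ the \emph{remainder} of $e$.

\emph{Step 1: Counting remainders.}
Consider integers $w,w',D$ with
\[
\theta N\le w\le N,\quad w/s\le w'\le w,\quad 1\le D\le BN+1 .
\]
Let $\cR(w,w',D)$ be the set of remainders of weight $w'$ and energy in $(D-1,D]$ that arise from patterns of weight $w$.

Take such a remainder $e'$. All its light components meet $H_1$. Apply Lemma~\ref{lem:split} to $e'$, with the same $w$, taking for $\cC$ the components of weight at most $s^2$ that are not light. This gives a set $H_2\in\cH_w$. By parts i) and iv), at most $(D+4Bs^{-3}w)/(\frac32d^2)$ of these components avoid $H_2$. Also, at most $w'/s^2$ components have weight above $s^2$. Since $w\le sw'$, the number of components avoiding $H_1\cup H_2$ is at most
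\[
\kappa=\frac{2D}{3d^2}+\frac{Cw'}{s^2}.
\]
For each pair $H_1,H_2$, apply Lemma~\ref{lem:count} with weight $w'$, $H=H_1\cup H_2$ and $\eps=1/s$. We have
\begin{gather*}
\log(N/w')\le sd^2+2\log s,\qquad \log|\cH_w|\le Cw'/s,\\
|U|+|H|/w'\le Cs^{151}.
\end{gather*}
Summing over the pairs and using $a\le1$, we obtain
\begin{equation}\label{eq:R}
\log|\cR(w,w',D)|\le\tfrac23sD+Cs^{-a}(w'+sD)\log s .
\end{equation}

\emph{Step 2: The remainder of $\hat e$ is small.}
By \eqref{eq:alpha}, \eqref{eq:chernoff} and the independence of $A$ and $Z$, a fixed $e'\in\cR(w,w',D)$ is admissible and satisfies
\begin{equation}\label{eq:gain}
\Gamma(e')\ge-3Bs^{-3}w
\end{equation}
with probability at most
\[
\exp\big(-w'/M-s(D-1)+12Bw'/s\big).
\]
For large $s$, \eqref{eq:R} shows that the probability that some member of $\cR(w,w',D)$ does so is at most
\[
\exp\Big(s-\frac{w'}{2M}\Big)\le\exp\Big(s-\frac{\theta N}{2Ms}\Big).
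\]
There are $O(N^3)$ triples $(w,w',D)$. Hence, with probability tending to one, no admissible member of any of these sets satisfies \eqref{eq:gain}. By \eqref{eq:leak}, we also have $\|\xi\|^2\le s^{-6}\theta N$ with probability tending to one.

Suppose that both events occur and that $w=\wt(\hat e)\ge\theta N$. From now on $\cG$, $g$ and $e'$ are those of $\hat e$, with $\cG=\emptyset$ if $\hat e=0$. By \eqref{eq:opt} and Lemma~\ref{lem:split} iii), $\Gamma'(e')\ge-2Bs^{-3}w$. Moreover, $|\langle\xi,e'\rangle|\le\|\xi\|\sqrt w\le s^{-3}w$. Thus $e'$ is admissible and satisfies \eqref{eq:gain}, which forces $\wt(e')<w/s$. We conclude that
\begin{equation}\label{eq:reduce}
\E\wt(\hat e)\le\theta N+\frac{\E\wt(g)}{1-1/s}+o(N).
\end{equation}

\emph{Step 3: A union bound for the components in $\cG$.}
The components in $\cG$ that contain a site with $|\xi_p|>s^{-6}$ have total weight at most $s^{14}\|\xi\|^2$, whose mean is $o(N)$. By \eqref{eq:opt} and Lemma~\ref{lem:split} ii), every other $c\in\cG$ is admissible and has $\Gamma(c)\ge-3s^{-4}$. For a fixed pattern $c$ with energy in $[d^2,\frac32d^2]$, this inequality has probability
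\[
Q\Big(\frac{\|Lc\|}{2\sigma}-\frac{3s^{-4}}{\sigma\|Lc\|}\Big)\le(1+Cs^{-3})\,Q\Big(\frac{\|Lc\|}{2\sigma}\Big).
\]
Here we used $|(\log Q)'(r)|\le1+r$ for $r\ge0$. Together with \eqref{eq:reduce}, this gives
\begin{equation}\label{eq:upper}
\Pu(\sigma)\le\theta+(1+C/s)\limsup_{n\to\infty}S_n,
\end{equation}
where
\[
S_n=\frac1N\sum_{\substack{e\text{ in }\Lambda_n\\ \|Le\|^2\le3d^2/2}}\wt(e)\alpha(e)\,Q\Big(\frac{\|Le\|}{2\sigma}\Big).
\]

\emph{Step 4: The limit.}
The standard Gaussian tail estimate gives $\theta\le Cs^{-1/2}Q(d/2\sigma)$, and \eqref{eq:tail} gives $S_n\le\omega_0Q(d/2\sigma)$. This proves part i) of the theorem for large $s$. For the remaining values of $s$ it holds because $Q(d/2\sigma)$ is bounded below.

Next fix $m$ and $0<\gamma<d^2/2$. The patterns of weight above $m$ contribute at most $\omega_mQ(d/2\sigma)$ to $S_n$. Those of energy above $d^2+\gamma$ contribute at most $\omega_0Q(\sqrt{d^2+\gamma}/2\sigma)$, which is $o(Q(d/2\sigma))$ as $\sigma\to0$.

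By Proposition~\ref{prop:low}, the other patterns are time shifts of a finite list that does not depend on $n$ or $\gamma$. Let $\cE_l$ be the finite set of time shifts $e$ of patterns on this list with $e_{0,l}\ne0$. Count each pattern once for each site of its support. By equidistribution, the upper limit of their contribution is at most $Q(d/2\sigma)$ times
\[
\frac1J\sum_{l=1}^J\sum_{e\in\cE_l}\alpha(e)\int_\T\mathbf 1\{\|L_xe\|^2\le d^2+\gamma\}\,dx,
\]
since the sets in the integrals are closed. As $\gamma\to0$, this expression decreases to a limit that is at most $\cK$. Letting $\sigma\to0$, $\gamma\to0$ and $m\to\infty$ in this order in \eqref{eq:upper}, we get
\[
\limsup_{\sigma\to0}\Pu(\sigma)/Q(d/2\sigma)\le\cK .
\]

\subsection{The lower bound}

We use side information as in \cite{forneylower}. Fix $m$ and let $V=\{-m,\dots,m\}\times\{1,\dots,J\}$. For $u$ uniform on $\cA^V$, let $\psi_l(x,\sigma)$ be the least probability of error in deciding $u_{0,l}$ from $L_xu+Z$. It is continuous in $x$. To detect $A_{k,l}$, reveal to the receiver all symbols more than $m$ steps away in time. For $m<k\le n-m$, the resulting error probability is $\psi_l(k\tau\varphi,\sigma)$. Hence
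\begin{equation}\label{eq:lower}
\Pl(\sigma)\ge\frac1J\sum_{l=1}^J\int_\T\psi_l(x,\sigma)\,dx .
\end{equation}

Fix $x$ and $l$. The signals $L_xu$ form a finite set in a finite-dimensional space, with mutual distances at least $d$. Consider the unordered pairs at distance exactly $d$ whose symbols at $(0,l)$ differ. Different pairs have different midpoints. Otherwise, two signals would be distinct, non-antipodal points of a sphere of diameter $d$, and so closer than $d$.

Choose disjoint balls around these midpoints, independently of $\sigma$. At each point of a ball, the detector is wrong for at least one signal of the corresponding pair. The minimum of the two Gaussian densities has total integral $2Q(d/2\sigma)$ and concentrates at the midpoint as $\sigma\to0$. Its integral over the ball is therefore $(2-o(1))Q(d/2\sigma)$. A pattern $e$ in $V$ is the difference of $M^{|V|}\alpha(e)$ ordered pairs, so
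\[
\liminf_{\sigma\to0}\frac{\psi_l(x,\sigma)}{Q(d/2\sigma)}\ge\sum_{\substack{e\text{ in }V,\ e_{0,l}\ne0\\ \|L_xe\|=d}}\alpha(e).
\]
Apply Fatou's lemma in \eqref{eq:lower} and let $m\to\infty$. This gives $\liminf\Pl(\sigma)/Q(d/2\sigma)\ge\cK$. By part i), $\cK$ is finite, and part ii) follows.

Finally, for $\gamma>0$ there are $l$ and a pattern $e$ with $e_{0,l}\neq0$ such that $\|L_xe\|<d+\gamma$ on a nonempty open subset of $\T$. This subset has positive measure. Choose $m$ so that $V$ contains the support of $e$. A single pair with difference $e$ shows that $\psi_l(x,\sigma)\ge M^{-|V|}Q((d+\gamma)/2\sigma)$ on that subset. With \eqref{eq:lower} and part i), this proves part iii). \hfill$\square$

\section{The Mazo Limit per Unit Time}

\subsection{Example - Binary sinc signaling}\label{sec:sinc}

Let $J=1$, $\cA=\{\pm\sqrt{E_b}\}$, $\sigma^2=N_0/2$, and
\[
h(t)=\sqrt{2W}\sinc(2Wt),\qquad\tau=\frac{\rho}{2W},
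\]
where $\sinc x=\sin(\pi x)/(\pi x)$ and $0<\rho\le1$. The system sends $2W/\rho$ bits per second. As in \cite{mazo}, we compare systems at equal energy per bit. Nyquist signaling has bit error rate
\[
P_{\mathrm{Nyq}}=Q\big(\sqrt{2E_b/N_0}\big).
\]
We use one published fact about distances \cite{mazo,mazolandau,hajela}. There is a number $\rho_*\approx0.802$, the Mazo limit, such that $d=2\sqrt{E_b}$ for $\rho_*\le\rho\le1$ and $d<2\sqrt{E_b}$ for $\rho<\rho_*$.

\begin{corollary}[The Mazo limit as a threshold]\label{cor:mazo}
For binary $\sinc$ signaling, the following statements hold.
\begin{enumerate}
\item[i)] There is an absolute constant $C_0$ such that $\Pu\le C_0P_{\mathrm{Nyq}}$ for all $\rho\in[\rho_*,1]$ and all $E_b/N_0$.
\item[ii)] For all but countably many $\rho\in[\rho_*,1]$, including every rational one, $\Pl/P_{\mathrm{Nyq}}$ and $\Pu/P_{\mathrm{Nyq}}$ tend to $1$ as $E_b/N_0\to\infty$.
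\item[iii)] For $\rho<\rho_*$, the ratio $\Pl/P_{\mathrm{Nyq}}$ grows exponentially in $E_b/N_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{prop:band} applies, and \eqref{eq:bessel} holds with $B=1/\rho$. On $[\rho_*,1]$ we may take $B=5/4$, and $d=1$ after normalization. Parts i) and iii) thus follow from the corresponding parts of Theorem~\ref{thm:main}.

For part ii), the two single-error patterns contribute $\frac12+\frac12=1$ to $\cK$. A pattern of weight $w\ge2$ contributes only if
\[
\frac{\|Le\|^2}{4E_b}=w+\frac{2}{\pi\rho}\sum_{k\ge1}\frac{c_k\sin\pi\rho k}{k}
\]
equals $1$. Here the sum is finite, and $c_k=\sum_je_je_{j+k}/(4E_b)$ is an integer. The right side is analytic for $\rho>0$ and equals $w$ at $\rho=1$. So it equals $1$ at only finitely many points of $[\rho_*,1]$. None of them is rational, since $\pi(w-1)$ would then be algebraic. There are countably many patterns, so $\cK=1$ outside a countable set of irrational numbers.
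\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:band} apply in the same way to root-raised-cosine pulses, to PAM, QAM and PSK, and to any fixed number of subcarriers. Whenever packing preserves the minimum distance in such a system, it increases the long-packet symbol error rate by at most a constant factor, uniformly in the SNR.

\subsection{Example - Distance alone is not enough}

The shift structure cannot be dropped from Theorem~\ref{thm:main}. Take an $8$-regular graph with $N$ edges, $N/4$ vertices and girth $\gamma$. Such graphs exist with $\gamma$ arbitrarily large \cite{erdos}. Choose orthonormal functions $f_i$ for the vertices and $f_p$ for the edges, and put $\eps=3/\gamma\le1$. Orient the edges, and send a symbol $\pm\frac12$ on each edge $p=(i,j)$ with the unit-energy pulse
\[
h_p=(f_i-f_j+\sqrt\eps f_p)/\sqrt{2+\eps}.
\]
These pulses satisfy \eqref{eq:bessel} with $B=8$.

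For a nonzero pattern, the vertex coefficients of $\sqrt{2+\eps}\,Le$ are integers with sum zero. If they do not all vanish, the energy is at least $1$. If they do, the support contains a cycle, and the energy is at least $\eps\gamma/(2+\eps)\ge1$. Hence $d=1$, exactly as for orthogonal pulses.

On the other hand, each vertex coefficient of the transmitted signal takes at most nine values. The edge coordinates carry at most $\eps/(16\sigma^2)$ nats each. The conditional entropy per symbol, given the output, is therefore at least
\[
\log2-\tfrac14\log9-\eps/(16\sigma^2).
\]
For any fixed $\sigma$, this exceeds $0.14$ when $\gamma$ is large. By Fano's inequality, every detector then has a bit error rate above $0.03$.

\section{Conclusions}

For time and frequency shifts of a pulse, with a bounded Gramian, a positive minimum distance and a fixed number of subcarriers, we showed that Forney's formula gives the high-SNR symbol error rate of long uncoded packets. It suffices to observe the nominal time slot. For binary $\sinc$ signaling at equal energy per bit, the Mazo limit is thus the exact threshold for sending more bits per second with an unchanged error exponent.

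We have not estimated the constants, or the packet length and SNR at which the limits become accurate. The results do not address packet error rates or the complexity of detection. Whether the theorem holds for unbounded folded spectra remains open.

\begin{thebibliography}{99}

\bibitem{mazo} J.~E. Mazo, ``Faster-than-Nyquist signaling,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1451--1462, 1975.

\bibitem{mazolandau} J.~E. Mazo and H.~J. Landau, ``On the minimum distance problem for faster-than-Nyquist signaling,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~6, 1988.

\bibitem{hajela} D.~Hajela, ``On computing the minimum distance for faster than Nyquist signaling,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~2, 1990.

\bibitem{liveris} A.~D. Liveris and C.~N. Georghiades, ``Exploiting faster-than-Nyquist signaling,'' \emph{IEEE Trans. Commun.}, vol.~51, no.~9, pp. 1502--1511, 2003.

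\bibitem{rusek} F.~Rusek and J.~B. Anderson, ``The two dimensional Mazo limit,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.

\bibitem{survey} S.~Li, M.~Yuksel, T.~Xu, S.~Sugiura, J.~Yuan, G.~Caire, and L.~Hanzo, ``Faster-than-Nyquist signaling for next-generation wireless: Principles, applications, and challenges,'' arXiv:2512.23377, 2025.

\bibitem{grk} A.~Gattami, E.~Ringh, and J.~Karlsson, ``Time localization and capacity of faster-than-Nyquist signaling,'' in \emph{Proc. IEEE GLOBECOM}, 2015; arXiv:1505.03309.

\bibitem{forneylower} G.~D. Forney, Jr., ``Lower bounds on error probability in the presence of large intersymbol interference,'' \emph{IEEE Trans. Commun.}, vol.~20, no.~1, 1972.

\bibitem{forney} G.~D. Forney, Jr., ``Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~3, pp. 363--378, 1972.

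\bibitem{foschini} G.~J. Foschini, ``Performance bound for maximum-likelihood reception of digital data,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~1, 1975.

\bibitem{wyner75} A.~D. Wyner, ``Upper bound on error probability for detection with unbounded intersymbol interference,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~7, 1975.

\bibitem{verdu} S.~Verd\'u, ``Maximum likelihood sequence detection for intersymbol interference channels: A new upper bound on error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~1, 1987.

\bibitem{wyner66} A.~D. Wyner, ``The capacity of the band-limited Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~45, no.~3, 1966.

\bibitem{helson} H.~Helson and D.~Lowdenslager, ``Prediction theory and Fourier series in several variables,'' \emph{Acta Math.}, vol.~99, 1958.

\bibitem{erdos} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.

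\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{bms} J.~Balogh, R.~Morris, and W.~Samotij, ``Independent sets in hypergraphs,'' \emph{J. Amer. Math. Soc.}, vol.~28, 2015.

\bibitem{saxton} D.~Saxton and A.~Thomason, ``Hypergraph containers,'' \emph{Invent. Math.}, vol.~201, 2015.

\end{thebibliography}

\appendix

\subsection{Proof of Proposition \ref{prop:band}}

The Fourier transform of $Lu$ is
\[
\sum_l\hat h(f-l\varphi)\,E_l\big(\tau(f-l\varphi)\big),
\]
where $E_l(x)=\sum_ku_{k,l}\exp(-2\pi ikx)$. A bounded number of terms are nonzero at each $f$, and each term is supported on a bounded number of periods of $E_l$. Parseval's identity gives \eqref{eq:bessel}.

Let $u$ be a nonzero pattern, and let $l$ be its highest occupied subcarrier. On $I+l\varphi$, only the term with index $l$ is present. It is therefore enough to bound $\int_{\tau I}|E|^2$ away from zero over polynomials $E(x)=\sum_{k\ge0}e_k\exp(-2\pi ikx)$ with $e_k\in\cD$ and $e_0\ne0$.

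Suppose that the integral tends to zero along a sequence of such polynomials. Pass to a subsequence along which every coefficient converges. Convolve each polynomial with a fixed smooth $1$-periodic function of mean one, supported close to the integers. The Fourier coefficients of this function are absolutely summable, so the convolutions converge uniformly. The limit is continuous, has a one-sided Fourier series with nonzero constant term, and vanishes on an interval. This contradicts the uniqueness theorem for the Hardy space. \qed

\subsection{Proof of Lemma \ref{lem:dfe}}

Let $\tilde h_p=h_p\oplus\sqrt\eps\,\mathbf 1_p$, where $\mathbf 1_p$ is the unit sequence at $p$. These vectors have Gramian $G+\eps\,\mathrm{Id}$. For $p\in\Lambda$, let $\Delta_p(\Lambda)$ be the squared distance from $\tilde h_p$ to the span of the $\tilde h_q$ with $q\in\Lambda$ and $q>p$. It lies in $[\eps,2]$. Gram--Schmidt orthogonalization, starting from the last site, gives a lower triangular $R$ with unit diagonal such that
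\[
\|Lu\|^2+\eps\|u\|^2=\sum_{p\in\Lambda}\Delta_p(\Lambda)\,|(Ru)_p|^2 .
\]
We have $\Delta_p(\Lambda)\ge\Delta_p(\I)$. The latter is a number $\Delta$ that does not depend on $p$, because a translation of the sites conjugates the Gramian by a diagonal unitary matrix. It remains to show that $\Delta\ge\eps^{1-a}$.

Let $V$ run through growing intervals if $J=1$, and growing squares if $J>1$. As the distance from $p$ to the boundary of $V$ grows, $\Delta_p(V)$ tends to $\Delta$ uniformly. So, for the Gramian $G_V$ of the pulses in $V$,
\[
\frac{\log\det(G_V+\eps\,\mathrm{Id})}{|V|}=\frac1{|V|}\sum_{p\in V}\log\Delta_p(V)\to\log\Delta .
\]
The eigenvalues $\lambda$ of $G_V$ lie in $[0,B]$ and have average $1$. Concavity of the logarithm and $B+\eps\ge1$ give
\[
\log(\lambda+\eps)\ge(1-\lambda/B)\log\eps .
\]
Averaging over the eigenvalues yields $\log\Delta\ge(1-a)\log\eps$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

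Let $\mu$ be the least distance between distinct elements of $\cD$. We may assume that $\cE$ contains a nonzero pattern $e$. At the first site $p$ of its support, $(Re)_p=e_p$. Lemma~\ref{lem:dfe} thus gives $v\ge\mu^2$. Also $v\ge\eps w$. Put
\[
m=\Big\lfloor\frac Nw\Big\rfloor,\quad T=\Big\lceil\frac{|U|+|H|/w}{\eps}\Big\rceil,\quad b=\Big\lceil\frac{2\pi J}{\eps}\Big\rceil .
\]
Then $mw\le N\le2mw$. We will encode a fixed proportion of the $m$-tuples in $\cE^m$.

\emph{Delays.}
By the pigeonhole principle, there are $TN$ integers $z\in\{1,\dots,bTN\}$ for which $z\tau\varphi$ lies in one arc of $\R/\Z$ of length $1/b$. Subtract the smallest of them from each. This gives a set $\mathcal Z\subset\{0,\dots,bTN\}$ of size $TN$ such that $z\tau\varphi$ is within $1/b$ of an integer for all $z\in\mathcal Z$. Let $e^z$ denote $e$ delayed by $z$ symbols. For $e\in\cE$ and $z\in\mathcal Z$,
\[
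\|Le^z\|=\|L_{z\tau\varphi}e\|\le\sqrt D+\eps\sqrt{Bw}.
\]
All these delayed patterns lie in $\Lambda'=\Lambda_{n+bTN}$, and $|\Lambda'|\le CTN/\eps$. The matrix $R$ of Lemma~\ref{lem:dfe} for $\Lambda'$ satisfies $\|Re^z\|^2\le3Bv$.

\emph{Superposition.}
Choose patterns $e_1,\dots,e_m\in\cE$, delays $z_j\in\mathcal Z$ and signs $\beta_j\in\{\pm1\}$, all independently and uniformly. Set
\[
u=\sum_{j=1}^m\beta_je_j^{z_j}.
\]
The signs cancel the cross terms in expectation, so $\E\|Ru\|^2\le3Bmv$.

A \emph{point} of copy $j$ is a nonzero entry of $\beta_je_j^{z_j}$. It has a site, and a value in $\cD=-\cD$. Copy $j$ also has a \emph{marker} at each site of $H$ delayed by $z_j$. A \emph{link} is either a pair of points whose sites differ by an element of $U$, or a point and a marker at the same site. A link is \emph{true} if both members belong to the same copy, and \emph{false} otherwise.

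For $i\ne j$, the difference $z_i-z_j$ takes any given value with probability at most $1/(TN)$. The expected number of false links is therefore at most
\[
\frac{m^2w\,(w|U|+|H|)}{TN}\le\eps mw\le mv .
\]
By Markov's inequality, with probability at least $1/3$ we have $\|Ru\|^2\le9Bmv$ and at most $3mv$ false links. Hence we can fix the delays and signs so that at least $|\cE|^m/3$ tuples have both properties. The markers and their copy indices are now fixed as well.

\emph{Encoding.}
Describe each of these tuples by four lists.
\begin{enumerate}
\item[1)] The site and value of each point that shares its site with another point. Each such point lies in a false link, so there are at most $6mv$ of them.
\item[2)] The pair $(p,u_p)$ for every other site $p\in\Lambda'$ with $|(Ru)_p|\ge\mu/2$. There are at most $36Bmv/\mu^2$ of these.
\item[3)] The false links.
\item[4)] The copy index of each component that does not meet the markers of its own copy. There are at most $\kappa m$ such components.
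\end{enumerate}

The first two lists determine $u$, site by site in increasing order. At a site in the first list, add the listed values. At a site in the second list, read the value. At any other site, $u_p$ belongs to $\cD$, and it is the unique element of $\cD$ at distance less than $\mu/2$ from $-\sum_{q<p}R_{pq}u_q$.

The sites and values of all points are now known, because a site outside the first list carries a point exactly when $u_p\ne0$. Number the points by site and then by value, with ties broken arbitrarily by the encoder. The set of links is then known. It has at most $mw(|U|+1)+3mv$ elements, and the third list is given as a subset of it.

The true links between points determine the components of all copies. A true link to a marker reveals the copy index of a component. The fourth list supplies the remaining indices, in the order of the first points of the components. Thus the four lists determine the tuple.

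\emph{Counting.}
Each of the first three lists is a multiset of at most $Cmv$ elements. It is drawn from a set that is known from the earlier lists and has size at most $CTmv/\eps^2$, since $N\le2mv/\eps$. By \eqref{eq:multi}, these lists have at most $(CT/\eps^2)^{Cmv}$ joint possibilities. The fourth has at most $m^{\kappa m}$. Therefore
\[
m\log|\cE|-\log3\le\kappa m\log m+Cmv\log(CT/\eps^2).
\]
Divide by $m$, and use $m\le N/w$ and $v\ge\mu^2$. \qed

\subsection{Proof of Lemma \ref{lem:split}}

Put $\delta=s^{-9}$ and $\eta=s^{-6}$, so that $U=U(\delta^3)$. Let $F$ be the Gramian on $\Lambda_n$ with the entries at lags in $U$ replaced by zero. Then
\[
|F_{pq}|<\delta^3,\qquad\sum_p|F_{pq}|^2\le B .
\]
The removed part has at most $|U|$ entries in each row and column, all of modulus at most one. So the operator norm of $F$ is at most $B+|U|\le2B\delta^{-6}$.

We first show that a small sample of a pattern locates the sites where its distant interference is large. The sampling follows Maurey's empirical method \cite{pisier}. The use of a small sample to name a covering set is borrowed from the container method \cite{bms,saxton}.

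\begin{lemma}[Containers]\label{lem:cont}
There is a family of at most $(CN/\delta w)^{5\delta w}$ subsets of $\Lambda_n$, called containers, each of size at most $C\delta^{-16}w$, with the following property. If $S\subset\Lambda_n$, $|S|\le w$, and $u$ is a pattern supported in $S$, then
\[
S_u=\{p\in S:|(Fu)_p|>\delta\}
\]
is contained in a container.
\end{lemma}

\begin{proof}
For a pattern $\tilde u$ in $\Lambda_n$, let $H(\tilde u)$ be the set of sites $p$ such that
\[
|(F\tilde u)_p|\ge\frac{\delta^2}{2}\quad\text{or}\quad\sum_q|F_{pq}\tilde u_q|^2\ge\frac{\delta^5}{2}.
\]
The bounds on $F$ give
\[
|H(\tilde u)|\le\big(16B^2\delta^{-16}+2B\delta^{-5}\big)\wt(\tilde u).
\]
The containers are the sets $H(\tilde u)\cup S'$ with $S'\subset\Lambda_n$ and $\wt(\tilde u)+|S'|\le5\delta w$. Each is specified by at most $5\delta w$ elements of $\Lambda_n\times\cD$, where the value $0$ marks the sites of $S'$. With \eqref{eq:multi}, this gives the stated size and number.

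Given $u$, form $\tilde u$ by keeping each entry independently with probability $\delta$. Fix $p\in S_u$ and put $\nu=\sum_q|F_{pq}u_q|^2$.

If $\nu<\delta^4$, then $(F\tilde u)_p$ has a mean of modulus above $\delta^2$ and variance at most $\delta^5$. By Chebyshev's inequality, $p\notin H(\tilde u)$ with probability at most $4\delta$.

If $\nu\ge\delta^4$, then $\sum_q|F_{pq}\tilde u_q|^2$ has mean $\delta\nu\ge\delta^5$ and variance at most $\delta^7\nu$. So $p\notin H(\tilde u)$ with probability at most $4\delta^5/\nu\le4\delta$.

With $S'=S_u\setminus H(\tilde u)$, the mean of $\wt(\tilde u)+|S'|$ is thus at most $5\delta w$. Some outcome of the sampling gives the required container.
\end{proof}

Let $\cH_w$ consist of the unions of $\lfloor1/\eta\rfloor+1$ containers, with repetitions allowed. Its members have size at most $Cs^{150}w$. Its logarithmic size is at most $C(\delta/\eta)w\log(sN/w)$, as required.

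Let $\cG_0$ be the set of components in $\cC$ on whose support $|Fe|\le\eta$. Given $\cG_i$ with sum $g_i$, let $\cG_{i+1}$ be the set of components in $\cG_i$ on whose support $|F(e-g_i)|\le\eta$. These sets are nested and have total weight at most $w$. So there is an $i\le1/\eta$ with
\[
\wt(g_i-g_{i+1})\le\eta w .
\]
Take $\cG=\cG_i$ and $g=g_i$.

Every component in $\cC\setminus\cG$ contains a site at which $|Fu|>\eta\ge\delta$ for one of the $i+1$ patterns
\[
u=e,\ e-g_0,\ \dots,\ e-g_{i-1}.
\]
Lemma~\ref{lem:cont}, with $S$ the support of $e$, gives part i).

Let $p$ be in the support of $c\in\cG$. No site in the support of $e-c$ differs from $p$ by a lag in $U$. Hence
\[
|\langle L(e-c),h_p\rangle|=|(F(e-c))_p|\le\eta+s^2\delta^3\le2\eta .
\]
Summing over the support of $c$ gives part ii).

In the same way, $|\langle L(e-g),h_p\rangle|=|(F(e-g))_p|\le\eta$ on the support of $g_{i+1}$. For $g-g_{i+1}$ we use \eqref{eq:bessel}. Together,
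\[
|\langle Lg,L(e-g)\rangle|\le\eta w+B\sqrt{\eta w\cdot w}\le2Bs^{-3}w,
\]
which is part iii). Finally,
\begin{align*}
\|Le\|^2={}&\sum_{c\in\cG}\big(\|Lc\|^2+\re\langle Lc,L(e-c)\rangle\big)\\
&+\re\langle Lg,L(e-g)\rangle+\|L(e-g)\|^2 .
\end{align*}
Dropping the last term and applying parts ii) and iii) gives part iv). \qed

\end{document}
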